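# The Value of Context in Expert Offloading: An Exact Chunk-Size Law for Gaussian Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Offloading systems such as FloE fetch different weights for different tokens, and they fetch them in contiguous chunks. We determine how much token dependence can gain at a given chunk size in the model of FloE's theorem: an $m\times n$ Gaussian down projection with i.i.d. activations. DRAM may hold any encoding of the matrix, and reads may adapt to the activations or to coordinatewise predictions of them. We prove a lower bound on the loss, valid at every finite size, in the form of a single-channel optimization problem. The bound is asymptotically attained when the ratio $s$ of stored to fetched data grows, however slowly. For Gaussian activations known at fetch time, $R$ fetched bits per weight and chunks of $w$ bits, the limiting optimal relative loss is $4^{-(1+\gamma)R}$, where $\gamma=\lim n\log_2(s)/w$.

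We also study complete SwiGLU experts with Gaussian weights and inputs, width proportional to the dimension $d$, and a fixed number of fetched bits per weight. Chunks much longer than $d\log_2(es)$ bits make every scheme asymptotically no better than static compression. Much shorter chunks allow vanishing loss, provided $s\to\infty$ and $s\le 2^d$.

## 1. Introduction

When a Mixture-of-Experts (MoE) model does not fit in GPU memory, its experts stay in DRAM and cross the PCIe bus as tokens need them. Decoding speed then depends on the number of bits moved. FloE (Zhou et al., 2025) reduces this number by 9.3× on Mixtral-8×7B. It quantizes the up projection, uses it to predict which channels matter for the current token, and fetches only those channels. Its theorem ranks three rules for choosing them, $\mathcal L_{\rm down}\le\mathcal L_{\rm up}<\mathcal L_{\rm gate}$, for a Gaussian down projection and independent activations.

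The ranking does not say how far these rules are from the best possible scheme. DRAM could hold several quantizations of each row, precomputed products, or a code that mixes all channels. The design also contains a tension. Fine-grained reads follow the token closely, but the bus is efficient only on long contiguous reads, which is why FloE bundles weights into chunks. This leads to our question:

*For a given chunk size and transfer budget, what is the smallest loss that any token-dependent fetching scheme can achieve?*

We first study it in FloE's own model, allowing any i.i.d. activation law with mean zero and finite variance. A scheme spends two resources: the bits it fetches, and the information about the token that its choice of addresses carries. We reduce the trade-off between these resources and the loss to a problem about one channel. The resulting lower bound holds for arbitrary encodings and adaptive reads, including prefetching from coordinatewise predictions (Section 3.2).

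We then give a layout that attains the bound in the limit (Section 3.3). It combines pruning, token-dependent precision and precomputed partial products. When chunks are short enough for context to help, the matching result needs the ratio of stored to fetched data to tend to infinity, at any speed.

Finally, we drop the independence of the activations and treat all three matrices of a Gaussian SwiGLU expert together (Section 3.4). There we locate the critical chunk size, though not the exact loss near it. Section 4 evaluates the bounds at FloE's operating point. Within its model and chunk budget, ideal quantization lowers $\mathcal L_{\rm up}$ about fivefold, and no scheme lowers it fifteenfold.

## 2. Related Work

**Token-dependent fetching.** Deja Vu (Liu et al., 2023), CATS (Lee et al., 2024) and Prox (Liu et al., 2026) select channels for each token. DecDEC (Park et al., 2025) and GRINQH (Oberländer et al., 2026) vary the precision with the input. Alizadeh et al. (2024) bundle rows and columns to lengthen reads, as FloE does. These works propose particular schemes, whereas we bound all schemes.

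**Rate–distortion theory for weights.** For a static quantizer of a Gaussian linear layer, the limit is reverse water-filling on the input covariance (Gao et al., 2019; Ordentlich & Polyanskiy, 2026). WaterSIC (Lifar et al., 2026) approaches it by allocating rates along a Cholesky factorization. We use a triangular factorization in the converse instead. Martinian et al. (2008) study source coding when the weights of a quadratic loss are side information. In our problem the encoder learns those weights only through the addresses, and the best use of the addresses is part of the optimization.

**Access costs.** Precomputing products for blocks of inputs is the Four Russians method (Arlazarov et al., 1970). Treating addresses as messages, and transcripts as rectangles, is standard in data structure lower bounds (Miltersen et al., 1998). Chakraborty et al. (2018) and Ramkumar et al. (2023) study trade-offs between redundancy and access for exact products.

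The closest lower bound for experts that we know is due to Boix-Adserà (2025). It shows that a hard-gated MoE with fewer than $d/2$ active neurons and at most $e^{cd}$ configurations cannot approximate the identity on Gaussian inputs. Our bounds place no restriction on the decoder's architecture, count bits, and give the exact limiting loss for a projection. Our argument for complete experts follows Marton's (1986) use of couplings, through Talagrand's (1996) inequality.

## 3. The Limits of Chunked Expert Transfer

### 3.1 Offloading with Chunked Transfers

Let $\mathbf W\in\mathbb R^{m\times n}$ have i.i.d. $\mathcal N(0,1)$ entries and rows $\mathbf W_i$. Independently, let $(a_i,v_i)_{i\le m}$ be i.i.d. copies of a pair $(a,v)$ with $\mathbb Ea=0$ and $\mathbb Ea^2=\sigma^2\in(0,\infty)$. The row vector $\mathbf a$ holds the activations.

The *view* $\mathbf v$ is what the system knows when it issues transfers, and each $v_i$ may be a vector. Taking $v=a$ models fetching on demand. A noisy $v$ models prefetching from the previous layer.

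A *scheme* consists of three arbitrary measurable procedures.

1. **Encode.** Map $\mathbf W$ to $S$ chunks of $w$ bits in DRAM and $B$ bits resident on the GPU.
2. **Fetch.** Knowing $\mathbf v$ and the resident bits, read chunks one at a time. Each address, and the decision to stop, may depend on everything read so far. The expected number of chunks read is at most $t\le S$.
3. **Decode.** From $\mathbf a$, $\mathbf v$ and the available bits, output $\hat{\mathbf y}$.

Logarithms are in base 2, and $H_2$ is the binary entropy function. Put $s=S/t$. The loss, the *payload rate* and the *address rate* are

$$
\mathcal L=\frac{\mathbb E\|\mathbf a\mathbf W-\hat{\mathbf y}\|^2}{mn},\qquad
R=\frac{B+tw}{mn},\qquad
A=\frac Sm\,H_2\big(\min\{1/s,1/2\}\big)\le\frac{t\log(es)}{m}.
$$

### 3.2 A Lower Bound for Every Encoding

**Question 1.** *Can a code that mixes channels do better than the best rule for a single channel?*

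**Observation 1.** *After the fetch, the loss is a quadratic form in $\mathbf a$. A triangular factorization of this form splits both the loss and the payload into $m$ scalar terms.*

The scalar problem is

$$
\mathcal D(R,A)=\inf\Big\{\mathbb E\big[4^{-r}(a-\mu)^2\big]\;:\;r\ge0,\ \ \mathbb Er\le R,\ \ I(v;r,\mu)\le A\Big\}.\tag{1}
$$

The infimum is over random pairs $(r,\mu)$ that are conditionally independent of $a$ given $v$. Here $r$ is the precision at which a row is fetched, and $\mu$ is a guess of the activation whose product with the row is stored in advance. FloE's three rules correspond to $\mu=0$ and $r\in\{0,16\}$, up to rounding error.

**Theorem 3.1 (informal).** *In the model of Section 3.1, every scheme has $\mathcal L\ge\mathcal D(R+n^{-1/2},A)$. Suppose that $m,n\to\infty$, $B=0$, the payload rate tends to $R>0$, and $n\log(es)/w\to\gamma<\infty$. If $\gamma=0$ or $s\to\infty$, the optimal loss tends to $\mathcal D(R,\gamma R)$.*

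Chunk size and DRAM capacity therefore enter the limit only through $\gamma$. At $\gamma=0$ the limit is $\sigma^2 4^{-R}$, the loss of static quantization, however sparse the activations are.

### 3.3 A Matching Layout

**Question 2.** *Can one layout use both the payload and the addresses fully?*

**Observation 2.** *A chunk covering $k$ rows can also carry one precomputed combination of those rows at an $O(1/k)$ relative cost.*

> **Algorithm 1: Codebook layout**
>
> *Offline.* Split the rows into $t$ blocks of $k\approx m/t$ rows. Choose a codebook of at most $s$ words $((r_1,\mu_1),\dots,(r_k,\mu_k))$. For each block and each word, store one chunk. It contains a quantization $\hat{\mathbf W}_i$ of each row at about $r_i$ bits per weight, and a fine quantization $\hat{\mathbf p}$ of $\mathbf p=\sum_i\mu_i\mathbf W_i$.
>
> *Online.* For each block, choose a word from $\mathbf v$, fetch its chunk, and add $\hat{\mathbf p}+\sum_i(a_i-\mu_i)\hat{\mathbf W}_i$ to the output.

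Rows with $r_i=0$ are pruned. Since $s$ may grow arbitrarily slowly in Theorem 3.1, a large constant $s$ meets any fixed tolerance.

The function $\mathcal D$ is explicit, or nearly so, in the cases of interest. Call $a$ *gated* if $a=gu$, where $u\sim\mathcal N(0,1)$ is independent of $g$ and $\mathbb E\ln|g|>-\infty$. This includes FloE's activation law. For gated $a$, with $h$ denoting differential entropy, put

$$
\sigma_0^2=\exp(\mathbb E\ln g^2),\qquad \sigma_h^2=\frac{4^{h(a)}}{2\pi e}.
$$

Then $\sigma_0^2\le\sigma_h^2\le\sigma^2$.

**Proposition 3.2.**

1. *If $a$ and $v$ are jointly Gaussian scalars with correlation $\rho$, then $\mathcal D(R,A)=\sigma^2(1-\rho^2+\rho^2 4^{-A})\,4^{-R}$.*
2. *If $a$ is gated, then $\mathcal D(R,A)\ge\sigma_h^2\,4^{-(R+A)}$ for every view. If also $v=a$, then $\mathcal D(R,A)\le\sigma^2 4^{-(R+A)}$, and for each fixed $A\ge\frac12\log(\sigma_h^2/\sigma_0^2)$,*
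$$\mathcal D(R,A)=(1+o(1))\,\sigma_h^2\,4^{-(R+A)}\qquad\text{as }R\to\infty.$$
3. *Let $a$ be gated and $v=(g,u')$, where $(u,u')$ is a standard Gaussian pair with correlation $\rho$, independent of $g$. Then $\mathcal D(R,A)\ge(1-\rho^2)\,\sigma_0^2\,4^{-R}$ for every $A$.*

**Analysis.** Part 1 with $\rho=1$ gives the law $4^{-(1+\gamma)R}$, under which one address bit is worth $n$ payload bits. Part 2 shows that at high precision, and with enough addresses, the non-Gaussian shape of the activations saves a further $\frac12\log(\sigma^2/\sigma_h^2)$ bits per weight. Part 3 shows that an imperfect prediction caps the saving, however much DRAM is available.

### 3.4 Complete Experts

In a complete expert the activations are dependent, and a chunk can mix all three matrices. Consider

$$
f(\mathbf x)=\big(\mathrm{SiLU}(\mathbf x\mathbf G)\odot\mathbf x\mathbf U\big)\mathbf W .\tag{2}
$$

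Here $\mathbf G,\mathbf U\in\mathbb R^{d\times m}$ have i.i.d. $\mathcal N(0,1/d)$ entries, $\mathbf W\in\mathbb R^{m\times d}$ has i.i.d. $\mathcal N(0,1)$ entries, and $\mathbf x\sim\mathcal N(0,I_d)$, all independently. A scheme now encodes $(\mathbf G,\mathbf U,\mathbf W)$ jointly and sees $\mathbf x$ when fetching. A *static* scheme sends one message that depends only on the weights.

**Question 3.** *Does the critical chunk size survive these dependencies?*

**Observation 3.** *With long chunks, a typical fetch serves a set of inputs so large that most other inputs are close to it.*

**Theorem 3.3 (informal).** *Let $m=\Theta(d)$ in (2), and fix a positive worst-case number of fetched bits per weight, with no resident bits. If $w\gg d\log(es)$, every scheme can be made static at a cost of $o(d)$ extra bits and $o(1)$ extra root loss, and its loss stays bounded away from zero. If $w\ll d\log s$, $s\to\infty$ and $s\le2^d$, the optimal loss tends to zero.*

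## 4. Evaluation

This section evaluates formulas. It reports no experiments and makes no claim about trained weights.

**Setup.** We use the law fitted by Zhou et al. (2025), namely $g=X-c$ with $X$ exponential of rate $\lambda=11$ and $c=0.28$. Integration by parts gives $\mathbb E\ln|g|=\ln c-e^{-\lambda c}\,\mathrm{Ei}(\lambda c)$, where $\mathrm{Ei}$ is the exponential integral. Hence

$$\sigma^2\approx0.04402,\qquad\sigma_0^2\approx0.02991,\qquad\sigma_0^2/\sigma^2\approx0.679.$$

We take $n=4096$, one FP16 row per chunk, and 90% sparsity. Thus $S=m$, $t=0.1m$, $w=16n$ and $B=0$, which gives $R=1.6$ and $A\approx0.469$. Only the down projection is counted.

**Baseline.** When a fraction $\eta$ of the channels is kept, FloE's formula gives relative loss $1-\eta-2z\phi(z)$ for up-based selection. Here $\phi$ and $\Phi$ are the standard normal density and distribution function, and $z=\Phi^{-1}(1-\eta/2)$.

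| Scheme | $\mathcal L/\sigma^2$ |
|---|---|
| FloE's up-based selection | $0.561$ |
| Ideal static quantization, same budget, $n\to\infty$ | $0.109$ |
| Algorithm 1, same $R$ and $A$, longer chunks, $v=a$, $s\to\infty$ | $\le0.057$ |
| Any scheme with FloE's $S$, $t$ and $w$ | $\ge0.037$ |

**Analysis.** The last row is $0.679\cdot4^{-(1.6+0.469+1/64)}\approx0.0378$, rounded down. So at this budget $\mathcal L_{\rm up}$ cannot be reduced by a factor of 15.

FloE reports a cosine similarity above 0.95 between the hidden states of consecutive layers, except for the first layer. As an illustration, take $\rho=0.95$ in Proposition 3.2(3). A scheme that issues all its transfers from this prediction then saves less than 2 bits per weight over ideal static quantization, at every chunk size and DRAM capacity.

## 5. Conclusion

For a Gaussian projection with i.i.d. activations, one scalar problem bounds every chunked offloading scheme, and it gives the exact limit when $s\to\infty$ or when chunks are long. For complete Gaussian experts, the critical chunk size is $d\log s$ when $s\to\infty$ and $s\le2^d$. We have not determined the exact loss for bounded $s$ with short chunks, or for a complete expert at the critical chunk size. We also do not charge for computation, and Algorithm 1 relies on random codebooks and ideal quantizers.

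## Impact Statement

This work is theoretical. It may help designers judge how much room remains in weight offloading, and we foresee no specific risk from it.

## Appendix A. Theoretical Analysis

### A.1 Preliminary

We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, and $\log^+x=\max\{\log x,0\}$. Besides elementary information inequalities, we use four standard facts.

**(F1) Gaussian source coding** (Cover & Thomas, 2006). Let $\boldsymbol\xi\sim\mathcal N(0,I_n)$, $r\ge0$ and $\tau>0$. For all large $n$ there is a quantizer $Q_r$ using at most $n(r+\tau)$ bits with $\mathbb E\|\boldsymbol\xi-Q_r(\boldsymbol\xi)\|^2\le n4^{-r}$. Taking centroids, we may assume its error has mean zero. Conversely, for every $n$, if $I(\boldsymbol\xi;M)\le nr$ then $\mathbb E\|\boldsymbol\xi-\mathbb E[\boldsymbol\xi\mid M]\|^2\ge n4^{-r}$.

**(F2) Conditional entropy power inequality** (El Gamal & Kim, 2011). If scalars $X,Y$ are conditionally independent given $Z$ and have conditional densities, then $4^{h(X+Y|Z)}\ge4^{h(X|Z)}+4^{h(Y|Z)}$.

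**(F3) Transportation inequality** (Talagrand, 1996). Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^d$ and let $\Gamma(F)>0$. There is a coupling of $\mathbf x\sim\Gamma$ and $\mathbf x'\sim\Gamma(\cdot\mid F)$ with $\mathbb E\|\mathbf x-\mathbf x'\|^2\le2\ln(1/\Gamma(F))$.

**(F4) Operator norms** (Vershynin, 2018). A $p\times q$ standard Gaussian matrix has expected squared operator norm $O(p+q)$.

The *transcript* $\Pi$ of a scheme consists of the resident bits, the set of addresses read, and the contents of those chunks. It takes finitely many values. We may assume that no chunk is read twice.

### A.2 Main Theorems

The formal versions of Theorems 3.1 and 3.3 are as follows.

**Theorem A.1.** *Fix the law of $(a,v)$ in the model of Section 3.1.*

*(a) Every scheme satisfies $\mathcal L\ge\mathcal D(R+n^{-1/2},A)$.*

*(b) Let $m,n\to\infty$ and $B=0$. Let $S\ge t$ and $w$ be positive integers with*
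$$\frac{tw}{mn}\to R\in(0,\infty),\qquad\frac{n\log(es)}{w}\to\gamma\in[0,\infty).$$
*If $\gamma>0$, assume also that $s\to\infty$. Then the infimum of $\mathcal L$ over all schemes converges to $\mathcal D(R,\gamma R)$. The limit is attained by schemes that read at most $t$ chunks on every input.*

**Theorem A.2.** *Consider the expert (2) with $d/c_0\le m\le c_0d$, and the loss $\mathcal L=\mathbb E\|f(\mathbf x)-\hat{\mathbf y}\|^2/(md)$. Suppose that schemes read at most $t$ chunks on every input, and put $\Lambda=t\log(es)$. There is a constant $C$, depending only on $c_0$, such that the following hold.*

*(a) If $\Lambda\le d$, then for every scheme with loss $\mathcal L$ there is a static scheme with $B+tw+\lceil\Lambda\rceil$ bits whose loss satisfies $\sqrt{\mathcal L'}\le\sqrt{\mathcal L}+C(\Lambda/d)^{1/4}$.*

*(b) Every static scheme with at most $3mdR$ bits has loss at least $C^{-1}2^{-CR}$.*

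*(c) Fix $R>0$ and let $d\to\infty$. If $tw\ge3mdR$, $s\to\infty$, $s\le2^d$ and $w=o(d\log s)$, then there are schemes with $B=0$ and $\mathcal L\to0$.*

If $tw=O(md)$ and $w\gg d\log(es)$, then $\Lambda=o(d)$. So (a) and (b) give the first half of Theorem 3.3, and (c) gives the second.

**Remark A.3.** The assumptions of Theorem A.1 include those of FloE's theorem, after rescaling. We read that theorem as its accompanying remark and proof do, with Gaussian up activations and shifted exponential gate activations. Independence across channels is used in the reduction to one channel. Theorem A.2 does not assume it.

**Proof of Theorem A.1(a).** Take $\delta_i$ and $\mu_i$ from Lemma A.5, and put $r_i=\frac12\log^+(1/\delta_i)$. Then $\delta_i\ge4^{-r_i}$, and $(r_i,\mu_i)$ is a function of $(\Pi,a_{<i})$.

Let $J$ be uniform on $\{1,\dots,m\}$ and independent of everything else. Then $(a_J,v_J)$ has the law of $(a,v)$. We check that $(r_J,\mu_J)$ is feasible in (1) at $(R+n^{-1/2},A)$.

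The pair $(r_i,\mu_i)$ is a function of $(\mathbf W,\mathbf v,a_{<i})$, so it is conditionally independent of $a_i$ given $v_i$. The conditional law of $a_i$ given $v_i$ does not depend on $i$, so the same holds with $J$ in place of $i$. Lemma A.5 gives $\mathbb Er_J\le R+n^{-1/2}$.

Write $X_i=(a_i,v_i)$. These pairs are i.i.d. and independent of $\mathbf W$. Hence

$$
\begin{aligned}
m\,I(v_J;r_J,\mu_J)&\le\sum_iI(X_i;\Pi,X_{<i})=\sum_iI(X_i;\Pi\mid X_{<i})\\
&=I(X_1,\dots,X_m;\Pi)\le I(X_1,\dots,X_m;\Pi\mid\mathbf W)\le H(\Pi\mid\mathbf W)\le mA .
\end{aligned}
$$

The last step is Lemma A.4(3). Finally, Lemma A.5 gives

$$\mathcal L\ge\mathbb E\big[4^{-r_J}(a_J-\mu_J)^2\big]\ge\mathcal D(R+n^{-1/2},A).\qquad\square$$

**Proof of Theorem A.1(b).** The address rate is at most

$$\frac{t\log(es)}m=\frac{tw}{mn}\cdot\frac{n\log(es)}w\longrightarrow\gamma R.$$

Part (a) and Lemma A.6 therefore give $\liminf\mathcal L\ge\mathcal D(R,\gamma R)$.

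For the upper bound with $\gamma=0$, quantize every row by (F1) at a rate slightly below $R$ and store the result in $t$ chunks. The row errors are independent with mean zero, so the loss comes arbitrarily close to $\sigma^24^{-R}=\mathcal D(R,0)$.

Now let $\gamma>0$ and put $A=\gamma R$. Fix $\varepsilon>0$, and take $R'<R$, $A'<A$ and the finite set $\mathcal Z$ from Lemma A.7. Let $\mu_*$ be the largest $|\mu|$ in $\mathcal Z$. Choose $b$ with $\mu_*2^{-b}\le\varepsilon$, and $\tau>0$ with $R'+2\tau<R$.

Split the rows into $t$ blocks whose sizes $k$ are $\lfloor m/t\rfloor$ or $\lceil m/t\rceil$. Since $s\to\infty$,

$$k=(1+o(1))\frac{\log s}{A}\to\infty,\qquad w=(R+o(1))\,kn .$$

Run Algorithm 1 with the codebooks of Lemma A.7 and $\hat{\mathbf W}_i=Q_{r_i}(\mathbf W_i)$. For a fixed word, $\mathbf p=\sum_i\mu_i\mathbf W_i$ is $\|\boldsymbol\mu\|$ times a standard Gaussian vector. Quantize that vector by $Q_b$ to obtain $\hat{\mathbf p}$, taking $\hat{\mathbf p}=0$ if $\boldsymbol\mu=0$.

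*Budgets.* Eventually each block has at most $2^{kA'}\le s$ words, so at most $ts=S$ chunks are stored. Exactly $t$ are read. Eventually each chunk needs at most

$$n(kR'+k\tau+b+\tau)\le nk(R'+2\tau)\le w$$

bits.

*Loss.* The error of a block is

$$(\mathbf p-\hat{\mathbf p})+\sum_i(a_i-\mu_i)(\mathbf W_i-\hat{\mathbf W}_i).$$

Given $(\mathbf a,\mathbf v)$, the words are fixed, and the row errors are independent with mean zero. By Lemma A.7, the sum has expected squared norm at most $kn(\mathcal D(R,A)+\varepsilon)$. The first term has expected squared norm at most $kn\mu_*^24^{-b}\le kn\varepsilon^2$.

The errors of different blocks are also conditionally independent with mean zero. Minkowski's inequality within each block therefore gives

$$\sqrt{\mathcal L}\le\sqrt{\mathcal D(R,A)+\varepsilon}+\varepsilon .$$

Let $\varepsilon\to0$. $\square$

**Proof of Theorem A.2.** Write $\theta=(\mathbf G,\mathbf U,\mathbf W)$. Let $g_i$ and $u_i$ be the entries of $\mathbf x\mathbf G$ and $\mathbf x\mathbf U$, and let $a_i=\mathrm{SiLU}(g_i)u_i$.

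Given $\mathbf x$, the variables $g_i,u_i$ are independent $\mathcal N(0,\|\mathbf x\|^2/d)$. Hence each of their moments is bounded uniformly in $d$, and $\mathbb Ea_i^2\ge\kappa$ for an absolute constant $\kappa>0$. We use $|\mathrm{SiLU}(z)|\le|z|$ and $|\mathrm{SiLU}'(z)|\le1.1$. The value of $C$ may change from line to line.

*(a)* The sender draws a dummy input $\mathbf x_0\sim\Gamma$, runs the scheme on it, and sends the transcript $\Pi$. There are at most $\sum_{j\le t}\binom Sj\le2^\Lambda$ address sets, so the message has the stated length.

The receiver knows the set $F_\Pi$ of Lemma A.4. Given the true input $\mathbf x$, it draws $\mathbf x'\in F_\Pi$ using the coupling (F3). It outputs what the original scheme outputs on $\mathbf x'$ with transcript $\Pi$.

For fixed $\theta$, the sets $F_\pi$ of the transcripts consistent with $\theta$ partition $\mathbb R^d$ into at most $2^\Lambda$ parts, and $\Pr(\Pi=\pi\mid\theta)=\Gamma(F_\pi)$. Therefore $(\theta,\Pi,\mathbf x')$ has the same law as $(\theta,\Pi,\mathbf x_0)$. In particular, $\mathbf x'$ is independent of $\theta$, and the output estimates $f(\mathbf x')$ with loss $\mathcal L$. Moreover,

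$$
\mathbb E\big[\|\mathbf x-\mathbf x'\|^2\mid\theta\big]\le2\sum_\pi\Gamma(F_\pi)\ln\frac1{\Gamma(F_\pi)}\le2\Lambda\ln2 .\tag{3}
$$

Define $f_\tau$ and $a_i^\tau$ by clipping every $g_i$ and $u_i$ to $[-\tau,\tau]$. The activation changes only if $g_i^2+u_i^2>\tau^2$, and then by at most $2|g_iu_i|$. Since $\mathbf W$ is independent of the activations,

$$
\frac{\mathbb E\|f(\mathbf x)-f_\tau(\mathbf x)\|^2}{md}=\mathbb E(a_1-a_1^\tau)^2\le\frac{4\,\mathbb E[g_1^2u_1^2(g_1^2+u_1^2)]}{\tau^2}\le\frac C{\tau^2}.
$$

The same bound holds at $\mathbf x'$.

The map $f_\tau$ is Lipschitz with constant $1.1\,\tau\|\mathbf W\|_{\rm op}(\|\mathbf G\|_{\rm op}+\|\mathbf U\|_{\rm op})$. By (F4), the square of this constant has expectation at most $C\tau^2d$. Because (3) holds for every $\theta$,

$$\frac{\mathbb E\|f_\tau(\mathbf x)-f_\tau(\mathbf x')\|^2}{md}\le\frac{C\tau^2\Lambda}d .$$

The triangle inequality gives $\sqrt{\mathcal L'}\le\sqrt{\mathcal L}+C/\tau+C\tau\sqrt{\Lambda/d}$. Take $\tau=(d/\Lambda)^{1/4}$. To remove the randomness, let the receiver average its output over $\mathbf x'$, and let the sender choose the best transcript for each $\theta$. Neither change increases the loss.

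*(b)* Give the receiver $\mathbf G$ and $\mathbf U$ for free, and put $\Sigma=\mathbb E_{\mathbf x}[\mathbf a^\top\mathbf a]$. Then $\mathbb E\operatorname{tr}\Sigma\ge\kappa m$.

For independent inputs $\mathbf x,\tilde{\mathbf x}$, averaging over the weights of one channel gives

$$\big|\mathbb E[a_1(\mathbf x)a_1(\tilde{\mathbf x})\mid\mathbf x,\tilde{\mathbf x}]\big|\le\frac{\|\mathbf x\|\|\tilde{\mathbf x}\|}{d}\cdot\frac{|\langle\mathbf x,\tilde{\mathbf x}\rangle|}{d}.$$

The square of the right side has expectation $O(1/d)$. The channels are independent given the two inputs, so

$$\mathbb E\|\Sigma\|_F^2=\mathbb E\langle\mathbf a(\mathbf x),\mathbf a(\tilde{\mathbf x})\rangle^2\le Cm+Cm^2/d\le Cm .$$

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $\Sigma$, and let $J$ be a uniform index. The Paley–Zygmund inequality gives $\Pr(\lambda_J\ge\kappa/2)\ge p$ for some $p=p(c_0)>0$.

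Condition on $\mathbf G,\mathbf U$ and rotate $\mathbf W$ into the eigenbasis of $\Sigma$. Its rows remain independent standard Gaussian vectors. Let $d\,r_j$ be the mutual information between row $j$ and the message $M$ under this conditioning. Independence of the rows gives $\mathbb Er_J\le3R$.

The best output is $\mathbf a\,\mathbb E[\mathbf W\mid M,\mathbf G,\mathbf U]$. By the converse in (F1), its loss is at least $\mathbb E[\lambda_J4^{-r_J}]$. Markov's inequality gives $\Pr(r_J>6R/p)\le p/2$. Hence the loss is at least $(p\kappa/4)\,4^{-6R/p}$.

*(c)* Fix $\delta\in(0,1)$, and let a hat denote rounding toward zero onto the grid $\{j\delta:j\in\mathbb Z,\ |j|\le\delta^{-2}\}$, which has $q\ge3$ points. Round the entries of $\mathbf x$, $\sqrt d\,\mathbf G$, $\sqrt d\,\mathbf U$ and $\mathbf W$. Round the resulting hidden activations too, and call them $\hat a_i$.

We claim that the loss of the rounded expert tends to zero with $\delta$, uniformly in $d$. The error in each pre-activation is a sum of independent mean-zero terms. Its second moment is $\mathbb E(\xi\zeta-\hat\xi\hat\zeta)^2$ for independent standard normals $\xi,\zeta$, and this tends to zero.

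The rounded pre-activations also have uniformly bounded moments. So the error in each hidden activation tends to zero in $L^1$ and is bounded in $L^4$, both before and after its own rounding. It therefore tends to zero in $L^2$. The entries of $\mathbf W$ are independent of the activations and rounding is odd, so the loss equals $\mathbb E(a_1\zeta-\hat a_1\hat\zeta)^2$ with $\zeta$ an independent standard normal. The claim follows.

We now evaluate the rounded expert exactly by the Four Russians method. Put $k=\lfloor\log s/\log q\rfloor$, so that $k\to\infty$ and $k\le d$. Split the inputs of each of the three matrices into groups of at most $k$ coordinates, using $O(d/k)$ groups in all.

For each of the at most $q^k\le s$ values of a group, store the exact partial product in its own chunks. After a fixed rescaling, this is a vector of $O(d)$ integers with $O(\log k)$ bits each. A token reads one vector per group, for a total of

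$$O\big((d/k)(w+d\log k)\big)=o(d^2)$$

bits. Eventually this is at most $t$ chunks, and the storage is at most $st=S$ chunks. Let $\delta\to0$. $\square$

**Proof of Proposition 3.2.** Let $Z=(r,\mu)$ be feasible in (1). Jensen's inequality and the Gaussian maximum-entropy bound give

$$
\mathbb E[4^{-r}(a-\mu)^2]\ge\mathbb E[4^{-r}\operatorname{Var}(a\mid Z)]\ge4^{-R}e^{\mathbb E\ln\operatorname{Var}(a\mid Z)}\ge\frac{4^{-R}\,4^{h(a\mid Z)}}{2\pi e}.\tag{4}
$$

*Part 1.* Normalize so that $v\sim\mathcal N(0,1)$ and $a=\sigma(\rho v+\sqrt{1-\rho^2}\,\xi)$. The standard normal $\xi$ is independent of $(v,Z)$. Since $h(v\mid Z)\ge h(v)-A$, (F2) gives

$$\frac{4^{h(a\mid Z)}}{2\pi e}\ge\sigma^2(\rho^24^{-A}+1-\rho^2).$$

For equality, observe $v$ through Gaussian noise with posterior variance $4^{-A}$, let $\mu$ be the posterior mean of $a$, and take $r=R$.

*Part 2.* Data processing gives $h(a\mid Z)\ge h(a)-A$, and (4) gives the lower bound.

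Let $v=a$. Add independent Gaussian noise to $a$ so that the best linear estimate $\mu$ has mean squared error $\sigma^24^{-A}$. This channel carries at most $A$ bits, so $r=R$ gives the upper bound.

For the asymptotic statement, put $\beta=4^{-A}\sigma_h^2/\sigma_0^2\le1$. Given $a$, sample $g$ from its conditional law and set $u=a/g$. Observe $u$ through Gaussian noise with posterior variance $\beta$, and let $Y$ consist of $g$ and this observation. Given $Y$, the variable $a$ is Gaussian with variance $\beta g^2$. Hence

$$I(a;Y)=\tfrac12\log\frac{\sigma_h^2}{\beta\sigma_0^2}=A .$$

Take $\mu=\mathbb E[a\mid Y]$ and $r=\frac12\log^+(\beta g^2/\vartheta)$. The objective in (1) is $\mathbb E\min\{\vartheta,\beta g^2\}\le\vartheta$. By dominated convergence,

$$\mathbb Er=\tfrac12\log(\beta\sigma_0^2/\vartheta)+o(1)\qquad\text{as }\vartheta\to0 .$$

Choosing $\vartheta$ so that $\mathbb Er=R$ gives $\vartheta=(1+o(1))\,\sigma_h^24^{-(R+A)}$.

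*Part 3.* We have $h(a\mid Z)\ge h(a\mid v)$, and given $v$ the variable $a$ is Gaussian with variance $(1-\rho^2)g^2$. Apply (4). $\square$

### A.3 Technical Proofs

**Lemma A.4 (transcripts).** *Let $\theta$ denote the weights being encoded, and let the view $\mathbf v$ be independent of $\theta$.*

1. *For each transcript $\pi$ there are sets $E_\pi,F_\pi$ such that $\{\Pi=\pi\}=\{\theta\in E_\pi\}\cap\{\mathbf v\in F_\pi\}$.*
2. *$I(\theta;\Pi)\le B+tw$.*
3. *$H(\Pi\mid\theta)\le S\,H_2(\min\{1/s,1/2\})$.*

*Proof.* Let $E_\pi$ be the set of weights whose encoding agrees with $\pi$ on the resident bits and the listed chunks. Let $F_\pi$ be the set of views for which the fetch procedure, answered according to $\pi$, reads exactly the listed chunks. Part 1 follows by induction on the reads.

For fixed $\mathbf v$, write down the resident bits and then the chunk contents in the order they are read. This is a prefix-free code for $\Pi$, because the string so far determines whether the procedure stops. Therefore

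$$I(\theta;\Pi)\le I(\theta;\Pi\mid\mathbf v)\le H(\Pi\mid\mathbf v)\le B+tw .$$

Given $\theta$, the address set determines $\Pi$. The entropy of this set is at most $\sum_{j\le S}H_2(\Pr(\text{chunk }j\text{ is read}))$. These probabilities sum to at most $t$, so concavity of $H_2$ gives part 3. $\square$

**Lemma A.5 (triangular decomposition).** *For every scheme in the model of Section 3.1, there are $\delta_i=\delta_i(\Pi)>0$ and $\mu_i=\mu_i(\Pi,a_{<i})$ such that*

$$
\mathcal L\ge\frac1m\sum_i\mathbb E\big[\delta_i(a_i-\mu_i)^2\big],\qquad
\frac1m\sum_i\mathbb E\,\tfrac12\log^+\frac1{\delta_i}\le R+n^{-1/2}.
$$

*Proof.* By Lemma A.4(1), $\mathbf W$ and $(\mathbf a,\mathbf v)$ remain independent given $\Pi$. The best decoder therefore outputs $\mathbf a\,\mathbb E[\mathbf W\mid\Pi]$.

Let $K=K(\Pi)$ be the average of the conditional covariance matrices of the $n$ columns of $\mathbf W$. It is positive definite because the conditional law of $\mathbf W$ has a density. We obtain

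$$\mathcal L\ge\frac1m\,\mathbb E[\mathbf aK\mathbf a^\top].$$

Factor $K=T^\top\operatorname{diag}(\delta_1,\dots,\delta_m)\,T$ with $T$ unit lower triangular, and put $\mu_i=-\sum_{j<i}T_{ij}a_j$. Then $\mathbf aK\mathbf a^\top=\sum_i\delta_i(a_i-\mu_i)^2$, which proves the first inequality.

Subadditivity over columns, the Gaussian maximum-entropy bound and concavity of $\log\det$ give

$$h(\mathbf W\mid\Pi)\le\frac n2\,\mathbb E\log\det(2\pi eK).$$

Since $\det K=\prod_i\delta_i$, Lemma A.4(2) yields

$$
\sum_i\mathbb E\,\tfrac12\log\frac1{\delta_i}\le\frac{I(\mathbf W;\Pi)}n\le mR .\tag{5}
$$

Some $\delta_i$ may exceed 1, so we must bound the negative terms in (5). We have

$$\delta_i\le K_{ii}\le\mathbb E\big[\|\mathbf W_i\|^2/n\mid\Pi\big].$$

The variable $\|\mathbf W_i\|^2/n$ has mean 1 and variance $2/n$. By Jensen's inequality,

$$
\mathbb E\,\tfrac12\log^+\delta_i\le\frac{\log e}2\,\mathbb E\Big(\frac{\|\mathbf W_i\|^2}n-1\Big)_+\le\frac{\log e}4\sqrt{\frac2n}\le n^{-1/2}.
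$$

Add these bounds to (5), using $\log^+(1/\delta)=\log(1/\delta)+\log^+\delta$. $\square$

**Lemma A.6 (continuity).** *The function $\mathcal D$ is nonincreasing in each argument and continuous on $(0,\infty)\times[0,\infty)$. Moreover, $\mathcal D(R,0)=\sigma^24^{-R}$.*

*Proof.* Monotonicity is immediate. The objective and $\mathbb Er$ are linear in the conditional law of $(r,\mu)$ given $v$, and mutual information is convex in that law. So $\mathcal D$ is convex. Taking $(r,\mu)=(R,0)$ gives $\mathcal D\le\sigma^24^{-R}$. Hence $\mathcal D$ is continuous on the open quadrant.

It remains to treat $A=0$. For $M\ge4\sigma^2$, put $\nu_M=\inf_y\mathbb E\min\{(a-y)^2,M\}$. If $|y|\ge4\sigma$, Chebyshev's inequality shows that this expectation is at least $3\sigma^2$. On $|y|\le4\sigma$, Dini's theorem shows that it converges uniformly to $\sigma^2+y^2$. Thus $\nu_M\to\sigma^2$ as $M\to\infty$.

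For a feasible pair, $I(a;r,\mu)\le A$. By Pinsker's inequality, the joint law of $a$ and $(r,\mu)$ is within total variation $\sqrt A$ of the product of its marginals. The function $4^{-r}\min\{(a-\mu)^2,M\}$ takes values in $[0,M]$, so

$$\mathcal D(R,A)\ge\nu_M4^{-R}-M\sqrt A .$$

Together with the upper bound above, this proves continuity at $A=0$ and the stated value. $\square$

**Lemma A.7 (codebook).** *Let $R,A,\varepsilon>0$. There are $R'<R$, $A'<A$ and a finite set $\mathcal Z\subset[0,\infty)\times\mathbb R$ with the following property. For all large $k$, there is a codebook of at most $2^{kA'}$ words in $\mathcal Z^k$, each satisfying $\sum_ir_i\le kR'$, and a map from $(v_1,\dots,v_k)$ to words such that*

$$\frac1k\sum_i\mathbb E\big[4^{-r_i}(a_i-\mu_i)^2\big]\le\mathcal D(R,A)+\varepsilon .$$

*Proof.* Put $D'=\mathcal D(R,A)+\varepsilon/2$. By Lemma A.6, there is an admissible $Z=(r,\mu)$ with $\mathbb Er<R$, $I(v;Z)<A$ and objective below $D'$.

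Replace $\mu$ by $\mathbb E[a\mid r,\mu]$. This increases neither the objective nor the information, and it ensures $\mathbb E\mu^2\le\sigma^2$. Next round $r$ and $\mu$ toward zero onto a sufficiently fine and wide finite grid. By dominated convergence, with bound $2a^2+2\mu^2$, the objective stays below $D'$. So we may assume that $Z$ takes values in a finite set $\mathcal Z$, which we enlarge to contain $(0,0)$.

Choose $\mathbb Er<R'<R$ and $I(v;Z)<I'<A'<A$. For $z=(r,\mu)$, put $\Delta(v,z)=\mathbb E[4^{-r}(a-\mu)^2\mid v]$. Call a pair of sequences $(v^k,z^k)$ *good* if

$$
\sum_i\log\frac{P(z_i\mid v_i)}{P(z_i)}\le kI',\qquad\sum_ir_i\le kR',\qquad\sum_i\Delta(v_i,z_i)\le kD'.
$$

Under the i.i.d. joint law of $(v,Z)$, the pair is good with probability tending to 1, by the law of large numbers. Let $q(v^k)$ be this probability conditional on $v^k$. By the first condition, a word drawn independently from the marginal law of $Z^k$ is good for $v^k$ with probability at least $2^{-kI'}q(v^k)$.

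Draw $N=\lfloor2^{kA'}\rfloor-1$ such words. The probability that none is good is at most

$$\Pr\big(q(v^k)<\tfrac12\big)+\exp\big(-N2^{-kI'}/2\big)\longrightarrow0 .$$

Fix a draw whose failure probability is no larger. Discard the words with $\sum_ir_i>kR'$, and add the all-zero word.

Map $v^k$ to a good word if there is one, and to the all-zero word otherwise. The first case contributes at most $D'$ to the expected cost. The second contributes $\mathbb E[\mathbf 1_{\rm fail}\,k^{-1}\sum_ia_i^2]$, which tends to zero because averages of i.i.d. integrable variables are uniformly integrable. $\square$
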